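# Partial Sums Are Almost Optimal for Private Range Counting on Every Graph with Unique Shortest Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Counts along shortest paths are commonly released under differential privacy by adding noise to a few pre-computed partial sums. This paper shows that the method is almost optimal on each individual network. For every $n$-vertex graph with unique shortest paths, directed or undirected, a greedy algorithm finds weighted partial sums whose error is within a factor $n^{o(1)}\sqrt{\log(1/\delta)}$ of that of the best $(\varepsilon,\delta)$-private mechanism for that graph. Here $\varepsilon<1$, $\delta\le\varepsilon^2/(4n^2)$, and error is measured in the worst case over the counts. For undirected graphs, if any such mechanism has polylogarithmic error, then there is a family of subpaths in which each edge occurs polylogarithmically often and of which polylogarithmically many make up any shortest path. Both results are inverse theorems: low hereditary discrepancy forces a combinatorial decomposition of the shortest paths. The first also extends to traffic counts of trips, and to geodesic polygons in planar graphs when a single movement across an edge is protected.**

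***Index Terms*—range query, differential privacy, partial sums, discrepancy, hopsets**

## I. Introduction

Sensors on a road network record events on its edges, and an analyst asks how many events occurred along a route. A natural private solution stores noisy totals for selected sets of edges, called *partial sums* or p-sums, and answers each query by adding some of them. Its accuracy depends on the number $x$ of p-sums that contain an edge and the number $y$ of p-sums that make up a route. The same two numbers are the update cost and the query cost.

Ghosh, Ding, Sarkar and Gao [1] proposed this approach for shortest paths in planar graphs, aiming at polylogarithmic $x$, $y$ and error. Their bound on $x$ is an average over edges, whereas privacy needs a bound for every edge. In fact the error bound in their Theorem 3.7 cannot hold for all planar graphs, because some require error $\tilde\Omega(n^{1/4})$ [2]. Other networks, such as trees, do admit polylogarithmic error. A worst-case bound therefore says little about a given map, and two questions remain:

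- On a given network, can some other private mechanism be much more accurate than p-sums?
- Which networks have the polylogarithmic structure that [1] set out to build?

This paper answers the first question up to a subpolynomial factor, and the second for undirected networks.

### A. Related Work

**Private Queries on Paths.** Partial sums on a line were introduced in [3], [4]. For shortest paths in undirected graphs, Deng, Gao, Upadhyay and Wang [5] obtained error $\tilde O(n^{1/4})$ under approximate privacy. Bodwin et al. [2] proved a matching lower bound by computing the discrepancy of a graph that was designed to have no good exact hopset [6]. The work closest to ours is that of Ashvinkumar, Bernstein, Deng, Gao and Wein [7]. They studied hopsets of low *sensitivity*, which in the exact case are p-sums along paths with small $x$, and obtained error $\tilde O(n^{1/4})$ under pure privacy. These bounds are tight for the worst graph. They use the fact that a good hopset gives small error, and we prove a converse.

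**Factorization Mechanisms.** For arbitrary linear queries, the factorization norm $\gamma_2$ determines both the optimal error and the hereditary discrepancy up to logarithmic factors [8]–[10]. The optimal factorization solves a semidefinite program and is in general dense, with real coefficients of both signs. It gives no sparse data structure. Larsen [11] showed that high discrepancy forces a large product of update and query time in the group model with bounded coefficients.

**Inverse Theorems for $\gamma_2$.** Goh and Hatami [12] write any $n\times n$ Boolean matrix of norm $\gamma$ as a signed sum of $2^{O(\gamma^7)}\log^2 n$ blocky matrices. This bound is already trivial at $\gamma=\Theta(\log n)$, the value for a single path. For Boolean matrices with no $2\times2$ all-ones submatrix, $\gamma_2$ is of the order of the square root of the degeneracy [13]; see also [14]. For paths, this is the case in which two queries share at most one edge. We borrow from this work, and from the trace bound [15], the idea of controlling singular values by counting four-cycles. Our difficulty is that shortest paths overlap at many scales.

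### B. Our Contribution

Let $\gamma$ be the factorization norm of the path–edge incidence matrix. Every p-sum structure satisfies $\sqrt{xy}\ge\gamma$, even if its p-sums carry weights (Section II-C). We prove two converses, assuming unique shortest paths.

- **Every graph.** A polynomial-time algorithm finds weighted p-sums with
$$\sqrt{xy}\le\gamma\cdot2^{O(\sqrt{\log n\log\log n})}$$
(Theorem 3.6). Each route is a disjoint union of p-sums, and each p-sum receives independent noise. Subtraction, correlated noise and nonlinear processing therefore improve the error by at most $n^{o(1)}\sqrt{\log(1/\delta)}$, for $\varepsilon<1$ and $\delta\le\varepsilon^2/(4n^2)$ (Theorem 3.7).
- **Every undirected graph.** There are unweighted p-sums along subpaths with $x\le\gamma^3\log^{O(1)}n$ and $y\le\gamma^{12}\log^{O(1)}n$ (Theorem 4.3). The structure sought in [1] thus exists exactly on those networks where polylogarithmic error is possible at all.

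It also follows that *every* graph without a good exact hopset has high discrepancy (Corollary 4.5). This explains why the transfer from [6] to [2] was possible. Section V treats mobile objects.

The algorithm repeatedly selects the subpath that covers the most uncovered route–edge incidences. If it progresses slowly, the uncovered incidences contain few four-cycles, so their matrix has large trace norm. This alone proves nothing, since deleting entries can increase the trace norm. We use instead that the first $s$ steps change the matrix by rank at most $s$, and that the uncovered parts of routes through a common edge are nearly orthogonal. Together these facts give a recurrence across scales. The second theorem alternates two applications of the first, one that shortens queries and one that reduces the load on edges.

## II. Preliminaries

### A. Routes and range queries

Let $G=(V,E)$ be a simple graph on $n\ge4$ vertices, directed or undirected. In an undirected graph a path is identified with its reversal.

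**Definition 2.1 (Route system).** *A route system $\mathcal R$ is a nonempty set of simple paths, each with at least one edge, that is closed under taking subpaths and contains at most one path from $u$ to $v$ for all $u,v\in V$.*

Unique shortest paths form a route system, and so do the subpaths of any subset of them. Two routes that both visit $u$ before $v$ agree between $u$ and $v$. We discard edges that lie on no route, so $|E|\le|\mathcal R|\le n^2$.

The graph and routes are public. The private data is a vector $c\in\mathbb Z_{\ge0}^E$, and a query $P\in\mathcal R$ asks for $c(P)=\sum_{e\in P}c(e)$. Let $A$ be the route–edge incidence matrix, and let $A_{\mathcal F}$ consist of its rows in $\mathcal F\subseteq\mathcal R$.

For undirected $G$ we also use the signed matrix $\vec A$. Orient every edge and every route arbitrarily, and give an incidence the sign $+1$ if the two directions agree and $-1$ otherwise.

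### B. Differential privacy

Two count vectors are adjacent if they differ by one in one coordinate. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if
$$\Pr[\mathcal M(c)\in H]\le\exp(\varepsilon)\Pr[\mathcal M(c')\in H]+\delta$$
for all adjacent $c,c'$ and all events $H$. Its *error* is the supremum, over inputs and queries, of the root mean squared error of an answer. The number of events is unrestricted. Throughout,
$$0<\varepsilon<1,\qquad 0<\delta\le\frac{\varepsilon^2}{4n^2},\qquad \sigma=\frac{\sqrt{2\ln(1.25/\delta)}}{\varepsilon}.$$
Adding independent $N(0,\sigma^2)$ noise to a vector of $\ell_2$-sensitivity at most one is $(\varepsilon,\delta)$-private [16].

### C. Partial sums

A *p-sum structure* for $\mathcal F\subseteq\mathcal R$ is a list of nonempty edge sets $T$ with weights $w_T>0$, together with a partition of every $P\in\mathcal F$ into sets from the list. Unused sets are discarded. Its *load* and *query cost* are
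$$x=\max_e\sum_{T\ni e}\frac1{w_T},\qquad y=\max_P\sum_{T\text{ used by }P}w_T .$$
The vector $(c(T)/\sqrt{xw_T})_T$ has $\ell_2$-sensitivity at most one. Adding $N(0,\sigma^2xw_T)$ to each $c(T)$ is therefore private, and gives error at most $\sigma\sqrt{xy}$.

A structure is *plain* if all weights are one and every p-sum is a path. Then $x$ and $y$ are the two counts in the introduction. Adding $\mathrm{Lap}(x/\varepsilon)$ to each p-sum is $(\varepsilon,0)$-private, with error at most $x\sqrt{2y}/\varepsilon$.

### D. The factorization norm

For a matrix $B$, the norm $\gamma_2(B)$ is the minimum, over factorizations $B=UW$, of the largest Euclidean row norm of $U$ times the largest Euclidean column norm of $W$. We write $\gamma=\gamma_2(A)$. A p-sum structure for $\mathcal R$ is such a factorization, so $\gamma\le\sqrt{xy}$. We use the following standard properties.

- $\gamma_2$ is invariant under transposition. It does not increase when rows or columns are deleted, repeated or negated.
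- It is at least the largest absolute entry and at most the largest row norm.
- It is submultiplicative under entrywise products.
- The singular values of an $m\times q$ matrix $B$ sum to at most $\gamma_2(B)\sqrt{mq}$.

The hereditary discrepancy of $A$ lies between $\Omega(\gamma/\log n)$ and $O(\gamma\sqrt{\log n})$ [9]. The next lemma is a form of the lower bounds in [8], [10]. We include a proof for our error measure.

**Lemma 2.2.** *Let $B\ne0$ have entries in $\{0,\pm1\}$ and $q\le n^2$ columns. Suppose that for every $N$, some $(\varepsilon,\delta)$-private mechanism estimates $Bc$ on $\{0,\dots,N\}^q$ with error at most $\alpha$. Then $\alpha\ge\gamma_2(B)/(4\varepsilon)$.*

*Proof:* Fix $N$ and $c\in\{0,\dots,N-1\}^q$. Let $g(c)$ be the mean output, and let $D_c$ have columns $g(c+1_e)-g(c)$. Let $p$ and $p_e$ be the output densities on $c$ and $c+1_e$, with respect to a common measure. Clipping $p_e$ to the interval $[\exp(-\varepsilon)p,\exp(\varepsilon)p]$ gives
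$$p_e-p=f_ep+r_e^+-r_e^-,$$
where $|f_e|\le2\varepsilon$, $0\le r_e^+\le p_e$ and $0\le r_e^-\le p$. By privacy, $\int r_e^\pm\le\delta$.

Let $z_i$ be the $i$th output minus $(Bc)_i$. Then
$$D_c(i,e)=\int z_if_e\,p+\int z_i(r_e^+-r_e^-).$$
The first term is an inner product of vectors with norms at most $\alpha$ and $2\varepsilon$. By Cauchy–Schwarz, the second has absolute value at most $2\alpha\sqrt\delta+\delta$. Hence
$$\gamma_2(D_c)\le2\varepsilon\alpha+\sqrt q\,(2\alpha\sqrt\delta+\delta)\le3\varepsilon\alpha+\tfrac14 .$$
The average of $D_c$ over $c$ telescopes in each column, and is within $2\alpha/N$ of $B$ entrywise. Letting $N\to\infty$ gives $\gamma_2(B)\le3\varepsilon\alpha+1/4$. The claim follows since $\gamma_2(B)\ge1$. □

## III. Almost Optimal p-sums for Path Queries

### A. Canonical paths

Rank the vertices by a uniformly random permutation. A route is *canonical* if both of its endpoints outrank all its interior vertices. In particular, every edge is canonical. This is a version of the random sample hierarchy in [1], and its analysis is the usual one for treaps [17].

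**Lemma 3.1.** *With probability at least $1/2$, the following hold for some $\lambda=O(\log n)$.*

1. *Two canonical subpaths of a route that share an edge are nested.*
2. *Every route is a concatenation of at most $\lambda$ canonical paths.*
3. *Each edge of a route lies in at most $\lambda$ canonical subpaths of that route.*

*Proof:* If (1) fails, the two subpaths have endpoints $a,b$ and $a',b'$ in the order $a,a',b,b'$. Then $b$ outranks $a'$ and $a'$ outranks $b$, which is impossible.

Scan a route from one end, and call a vertex a record if it outranks all earlier ones. The $i$th vertex is a record with probability $1/i$, independently of the others. So the number $\rho$ of records satisfies $\mathbb E\,2^\rho\le n+1$. There are at most $n^2$ scans. With probability at least $1/2$, all of them have $\rho\le\log_2(2n^2(n+1))$. Let $\lambda$ be twice this bound.

Cutting a route at the records seen from its two ends proves (2). The subpaths in (3) form a chain by (1), and their endpoints are records of the two scans leading away from the edge. □

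Fix a ranking with these properties. Also fix a nonempty $\mathcal F\subseteq\mathcal R$ and a number $h$ such that

$$\text{all routes of }\mathcal F\text{ have at most }h\text{ edges, or all edges lie on at most }h\text{ routes of }\mathcal F.\tag{1}$$

The choice $h=n$ is always valid. Let $\Gamma=\gamma_2(A_{\mathcal F})$. For undirected $G$ we may instead take $\Gamma=\gamma_2(\vec A_{\mathcal F})$, and this section applies to both choices.

### B. Greedy cover and open incidences

Consider a set $\mathcal F'\subseteq\mathcal F$ of $m$ routes and a set $E'\subseteq E$ of $q$ edges. An *incidence* is a pair $(P,e)$ with $P\in\mathcal F'$ and $e\in P\cap E'$. A path $\pi$ *covers* it if $e\in\pi\subseteq P$.

**Algorithm 1** Greedy cover of $(\mathcal F',E')$

```
1: Mark every incidence as open.
2: While an incidence is open, choose a canonical path that covers
   the most open incidences, and close those incidences.
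```

Let $\pi_t$ be the path chosen in step $t$. Let $u_t$ be the number of incidences still open after $t$ steps, and put $a_t=u_{t-1}-u_t$. After the algorithm stops, we keep $u_t=0$. The sequence $a_t$ is nonincreasing.

**Lemma 3.2.** *The incidences closed in step $t$ form a product $S_t\times T_t$, where $T_t\subseteq\pi_t\subseteq P$ for all $P\in S_t$.*

*Proof:* Let $T_t$ consist of the edges of $\pi_t\cap E'$ that lie in no previously chosen subpath of $\pi_t$. Consider $P\in\mathcal F'$ containing $\pi_t$. If a previously chosen subpath of $P$ contains $\pi_t$, then step $t$ closes nothing in $P$. Otherwise, by Lemma 3.1(1), every previously chosen subpath of $P$ that shares an edge with $\pi_t$ lies inside $\pi_t$. Step $t$ then closes exactly $T_t$ in $P$. □

The next lemma is the near-orthogonality on which the proof rests. The common edge need not be open, and the set $S$ is arbitrary.

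**Lemma 3.3.** *Let $L=8\lambda(1+\ln n)$. If all routes of $S\subseteq\mathcal F'$ contain an edge $f$, then after $t$ steps*
$$\sum_{e\in E'}\bigl|\{P\in S:(P,e)\text{ is open}\}\bigr|^2\le L\,a_{t+1}|S|.$$

*Proof:* We first make an observation. Suppose $P$ and $Q$ share a subpath $\omega$ whose first and last edges are open in $P$. Then every edge of $\omega$ that is open in $Q$ is open in $P$. Indeed, a chosen path covering that edge in $P$ would avoid both end edges of $\omega$. It would thus lie inside $\omega$ and cover the edge in $Q$ too.

Orient the routes of $S$ so that they traverse $f$ in the same direction. Let $O(P)$ be the sequence of open edges of $P$ from $f$ onward, including $f$ if it is open. We count triples $(P,Q,e)$ with $P,Q\in S$ and $e\in O(P)\cap O(Q)$.

In such a triple, $P$ and $Q$ agree from $f$ to $e$. At the cost of a factor two, assume that the first edge of $O(P)$ comes no later than the first edge of $O(Q)$. Let $e$ be the $j$th edge of $O(Q)$. Apply the observation to the subpath from the first edge of $O(P)$ to $e$. It shows that the first $j$ edges of $O(Q)$ are all open in $P$. Moreover, $P$ contains the subpath $\omega_j$ of $Q$ that they span.

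Now fix $Q$ and $j$. By Lemma 3.1(2), some canonical subpath of $\omega_j$ contains at least $j/\lambda$ of these $j$ edges. It covers that many open incidences in each such $P$, and at most $a_{t+1}$ in total. So there are at most $\lambda a_{t+1}/j$ choices of $P$. Summing over $j\le n$ and $Q\in S$ bounds the number of triples by $2\lambda(1+\ln n)a_{t+1}|S|$.

The same bound holds for the edges before $f$, by scanning backward. The inequality $(b+b')^2\le2b^2+2b'^2$ combines the two. □

### C. Analysis of the greedy cover

Put $\Lambda=\Gamma^2mq$.

**Lemma 3.4.** *For all integers $1\le s\le t$,*
$$u_t\le\sqrt{2sL\,a_{t+1}u_s}+\sqrt{\Lambda u_t/s}.\tag{2}$$

*Proof:* Let $M_t$ be the $m\times q$ indicator matrix of the incidences open after $t$ steps. If $\Gamma$ refers to $\vec A$, give each entry its sign in $\vec A$. By Lemma 3.2, $M_{t-1}-M_t$ has rank at most one. This holds with signs as well, because each route of $S_t$ traverses all of $\pi_t$ in one direction or the other.

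The singular values of $M_0$ sum to at most $\sqrt\Lambda$. Those after the $s$ largest are each at most $\sqrt\Lambda/s$, so their squares sum to at most $\Lambda/s$. Since $M_0-M_s$ has rank at most $s$, we can write
$$M_s=Y+W,\qquad \operatorname{rank}Y\le2s,\qquad\|W\|_F^2\le\Lambda/s,$$
where $\|\cdot\|_F$ is the Frobenius norm.

Let $J$ be the orthogonal projection onto the row space of $Y$. Then $M_s=M_sJ+W(I-J)$. Every incidence open at time $t$ is open at time $s$, so
$$\begin{aligned}u_t=\langle M_s,M_t\rangle&=\langle J,M_s^{\mathsf T}M_t\rangle+\langle W(I-J),M_t\rangle\\&\le\sqrt{2s}\,\|M_s^{\mathsf T}M_t\|_F+\sqrt{\Lambda u_t/s}.\end{aligned}$$

Row $f$ of $M_s^{\mathsf T}M_t$ is a signed sum of the rows of $M_t$ indexed by the set $S^f$ of routes in which $f$ is open at time $s$. By Lemma 3.3, its squared norm is at most $La_{t+1}|S^f|$. As $\sum_f|S^f|=u_s$, we get $\|M_s^{\mathsf T}M_t\|_F^2\le La_{t+1}u_s$. □

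**Lemma 3.5.** *For every $0<\eta\le1$ there is a $\kappa$ with $\kappa^2=\Gamma^2h^\eta(\log n)^{O(1/\eta)}$ such that, for all $\mathcal F'$ and $E'$,*
$$\sum_t\sqrt{|S_t||T_t|}\le\kappa\sqrt{mq}.$$

*Proof:* Assume $u_0>0$ and put $t_0=\Lambda/u_0\ge1$. Let $r$ be the least power of two with $r^\eta\ge32L$, so that $r=(\log n)^{O(1/\eta)}$. Define
$$\phi(t)=tu_t,\qquad\Phi(t)=4r\Lambda\max(1,t/t_0)^\eta .$$
We prove by induction that $\phi(t)\le\Phi(t)$ for $t=1,2,4,\dots$

If $t\le rt_0$, then $\phi(t)\le rt_0u_0=r\Lambda$. Otherwise apply (2) with $s=t/r$, which is a power of two larger than $t_0$. One of the two terms in (2) is at least $u_t/2$.

- If it is the second, then $u_t\le4\Lambda/s$, and so $\phi(t)\le4r\Lambda$.
- If it is the first, then $u_t^2\le8sLa_{t+1}u_s$. Since the gains are nonincreasing, $a_{t+1}\le2u_{t/2}/t$. Therefore
$$\phi(t)^2\le32L\,\phi(s)\,\phi(t/2)\le32L\,r^{-\eta}\,\Phi(t)^2\le\Phi(t)^2 .$$

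Next we bound the number of steps. All incidences can be covered by $\lambda\min(m,q)$ canonical paths, using either single edges or Lemma 3.1(2). So each step closes at least a $1/(\lambda\min(m,q))$ fraction of the open incidences. As $u_0\le n^3$, the algorithm stops within $O(\min(m,q)\log^2n)$ steps. Condition (1) gives $u_0\le h\max(m,q)$, and hence $\min(m,q)\le ht_0$. Thus $t/t_0=O(h\log^2n)$ throughout the run.

Finally, $\sqrt{a_1}\le\sqrt\Lambda$, and Cauchy–Schwarz gives
$$\sum_{t<j\le2t}\sqrt{a_j}\le\sqrt{tu_t}\le\sqrt{\Phi(t)}$$
for every power of two $t$. Sum over the $O(\log n)$ powers of two that occur in the run, and recall that $a_j=|S_j||T_j|$. □

### D. Answering Queries

Lemma 3.5 controls the average edge and the average route. A halving argument turns it into a guarantee for all of them.

**Theorem 3.6.** *Let $\mathcal F$ and $h$ satisfy (1), and let $0<\eta\le1$. In expected polynomial time one can construct a p-sum structure for $\mathcal F$ with*
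$$xy\le\Gamma^2h^\eta(\log n)^{O(1/\eta)}.$$
*Each p-sum $T$ lies in a canonical path, its carrier, that is contained in every route using $T$. In particular, every route system has a structure with*
$$\gamma\le\sqrt{xy}\le\gamma\cdot2^{O(\sqrt{\log n\log\log n})}.$$

*Proof:* A ranking as in Lemma 3.1 is found by sampling and checking. Let $\ell=\lfloor\log_2|E|\rfloor+1$. The construction runs in phases. A phase starts with $E'=E$ and with $\mathcal F'$ equal to the set of routes not yet served.

In each round of the phase, run Algorithm 1 on $(\mathcal F',E')$ and set
$$w_t=\sqrt{\frac{m|T_t|}{q|S_t|}}.$$
Lemma 3.5 gives $\sum_t|S_t|w_t\le\kappa m$ and $\sum_t|T_t|/w_t\le\kappa q$. By Markov's inequality:

- At least half of the edges $e\in E'$ satisfy $\sum_{t:e\in T_t}1/w_t\le2\kappa$. Call this set $E''$.
- At most a $1/(2\ell)$ fraction of the routes $P\in\mathcal F'$ satisfy $\sum_{t:P\in S_t}w_t>2\ell\kappa$.

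Store $T_t\cap E''$ as a p-sum for the routes of $S_t$, with weight $w_t$ and carrier $\pi_t$. Remove $E''$ from $E'$, and postpone the exceptional routes to the next phase.

After at most $\ell$ rounds, $E'$ is empty and at least half of the routes of the phase remain. Each of these is partitioned into p-sums of total weight at most $2\ell^2\kappa$, and is now served. An edge receives load in only one round of the phase, and that load is at most $2\kappa$. There are $O(\log n)$ phases, so $xy=O(\kappa^2\log^3n)$. The algorithm need not know $\kappa$, since each round can use the actual value of $\sum_t\sqrt{a_t/(mq)}$.

For the last claim, take $\mathcal F=\mathcal R$, $h=n$ and $\eta=\sqrt{\log\log n/\log n}$. □

The resulting error is $\sigma\sqrt{xy}$. Comparing it with Lemma 2.2 gives the following.

**Theorem 3.7.** *For every route system, independent Gaussian noise on the p-sums of Theorem 3.6 gives an $(\varepsilon,\delta)$-private mechanism. Its error is at most $2^{O(\sqrt{\log n\log\log n})}\sqrt{\log(1/\delta)}$ times that of any $(\varepsilon,\delta)$-private mechanism for the same route system.*

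## IV. Plain p-sums and Polylogarithmic Error

The subpolynomial loss in Theorem 3.6 matters when $\gamma$ is polylogarithmic. This section replaces it, for undirected graphs, by a polynomial in $\gamma$ and $\log n$. We first remove the weights and make the p-sums contiguous.

**Lemma 4.1.** *If $\mathcal F$ and $h$ satisfy (1) and $0<\eta\le1$, then $\mathcal F$ has a plain structure of canonical paths with*
$$x,\,y\le K\,\gamma_2(A_{\mathcal F})^2h^\eta,$$
*where $K=(\log n)^{O(1/\eta)}$ depends only on $n$ and $\eta$.*

*Proof:* Take the structure of Theorem 3.6, with parameters $x_0,y_0$, and put $D=x_0y_0$. Every weight lies in $[1/x_0,y_0]$. So an edge belongs to at most $D$ p-sums, and a route uses at most $D$.

Cut each route at the endpoints of the carriers of its p-sums, and split each segment into at most $\lambda$ canonical paths. The distinct paths obtained are the new p-sums. A route uses at most $2\lambda D$ of them. A new p-sum containing $e$ lies within the carrier of an old p-sum containing $e$. By Lemma 3.1(3), at most $\lambda D$ new p-sums contain $e$. □

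A *dictionary* $\mathcal D$ is a set of canonical paths that includes every edge. Its load is the largest number of members containing one edge. By Lemma 3.1(1), the maximal members of $\mathcal D$ inside a route partition that route. Call this partition its *parse*. No partition of the route into members of $\mathcal D$ has fewer pieces.

Regard each member of $\mathcal D$ as an edge joining its endpoints. A consecutive run of pieces in a parse is the parse of the subpath it forms. The parses therefore form a route system $\mathcal R_{\mathcal D}$ on the same vertex set.

**Lemma 4.2.** *If $G$ is undirected and $\mathcal D$ has load at most $X$, then the incidence matrix $B$ of $\mathcal R_{\mathcal D}$ satisfies $\gamma_2(B)\le\gamma^2X$.*

*Proof:* For $\pi\in\mathcal D$, let $N(P,\pi)=1$ if $\pi\subseteq P$, and $0$ otherwise. In an undirected route system, $P$ contains $\pi$ exactly when it contains the first and last edges of $\pi$. So $N$ is an entrywise product of two matrices made of columns of $A$, and $\gamma_2(N)\le\gamma^2$.

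Call $\pi'$ a parent of $\pi$ if it is a minimal member of $\mathcal D$ strictly containing $\pi$. Inside one route, the members containing $\pi$ form a chain. A route containing $\pi$ thus contains no parent if $\pi$ is in its parse, and exactly one parent otherwise. Hence
$$B(\cdot,\pi)=N(\cdot,\pi)-\sum_{\pi'\text{ parent of }\pi}N(\cdot,\pi').$$
All paths on the right contain the first edge of $\pi$, so there are at most $X$ terms. Forming the same combinations of column vectors in a factorization of $N$ proves the claim. □

**Theorem 4.3.** *Every route system in an undirected graph has a plain p-sum structure with*
$$x\le\gamma^3\log^{O(1)}n,\qquad y\le\gamma^{12}\log^{O(1)}n .$$

*Proof:* Let $\ell=\lceil\log_2n\rceil$. Take $K$ from Lemma 4.1 with $\eta=1/24$, enlarged if necessary so that $K\ge4(\ell+1)$. Set
$$Z=\lceil K^9\gamma^{12}\rceil,\qquad X=K^2\gamma^2Z^{1/24}.$$
Start with the dictionary $\mathcal D=E$. We show that any dictionary of load at most $X$ can be enlarged, adding load at most $X/K$, so that every parse with more than $Z$ pieces shrinks by half.

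*Shortening the queries.* Apply Lemma 4.1 in the route system $\mathcal R_{\mathcal D}$, with its own ranking, to the parses that have at most $Z$ pieces. Here $h=Z$. By Lemma 4.2 we obtain a set $\mathcal C$ of routes with the following properties, where $D_1=K(\gamma^2X)^2Z^{1/24}$:

- every parse with at most $Z$ pieces is a concatenation of at most $D_1$ members of $\mathcal C$;
- every member of $\mathcal D$ occurs in the parses of at most $D_1$ members of $\mathcal C$.

The number of routes in $\mathcal C$ that contain a given edge of $G$ is therefore at most
$$XD_1=K^7\gamma^{10}Z^{1/6}\le Z.$$

*Reducing the load.* Now apply Lemma 4.1 in the original system, with the original ranking, to $\mathcal F=\mathcal C$. The second alternative in (1) holds with $h=Z$, and $\gamma_2(A_{\mathcal C})\le\gamma$. We obtain canonical paths whose load and query cost are at most $D_2=K\gamma^2Z^{1/24}=X/K$. Add them to $\mathcal D$.

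Every old parse with at most $Z$ pieces is now a concatenation of at most $D_1D_2\le Z/K\le Z/4$ members. An old parse with $p>Z$ pieces splits into at most $2p/Z$ such runs, so the new parse has at most $p/2$ pieces.

Repeat this $\ell$ times. The load never exceeds $1+\ell X/K\le X$, so every repetition is valid. Parses start with fewer than $n$ pieces and never grow, so they end with at most $Z$. Finally, $X=O(K^3\gamma^3)$. □

**Corollary 4.4.** *For a family of route systems in undirected graphs and a fixed $\varepsilon\in(0,1)$, the following are equivalent.*

1. *Some $(\varepsilon,\varepsilon^2/(4n^2))$-private mechanism has error $\log^{O(1)}n$.*
2. *The route–edge incidence matrix has hereditary discrepancy $\log^{O(1)}n$.*
3. *There is a plain p-sum structure with $x,y\le\log^{O(1)}n$.*
4. *Laplace noise on some plain p-sum structure gives $(\varepsilon,0)$-privacy with error $\log^{O(1)}n$.*

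*Proof:* Lemma 2.2 and [9] give (1)⇒(2). Theorem 4.3 and [9] give (2)⇒(3). Section II-C gives (3)⇒(4), and (4)⇒(1) is immediate. □

**Distributed Operation.** In a plain structure, each p-sum can be collected and perturbed by one leader on its path, independently of all other leaders. An event is reported to at most $x$ leaders, and a query contacts at most $y$. Without noise, this is a dynamic range counting structure. For undirected route systems, Theorem 4.3 is thus a polynomial converse to the lower bound of [11].

**Exact Hopsets.** An exact hopset with hopbound $\beta$ is a set of shortcuts, each as long as the distance between its endpoints, such that every finite distance is realized using at most $\beta$ edges and shortcuts.

**Corollary 4.5.** *A directed or undirected graph with unique shortest paths has an exact hopset with at most $|E|$ shortcuts and hopbound $\gamma^2n^{o(1)}$.*

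*Proof:* In the structure of Theorem 3.6, call $T$ large if $|T|\ge xw_T$. Since $\sum_T|T|/w_T\le x|E|$, at most $|E|$ p-sums are large. Add a shortcut for the carrier of each.

A route uses at most $xy$ p-sums, and the maximal carriers of its large ones are edge-disjoint by Lemma 3.1(1). Its remaining edges lie in p-sums that are not large, so there are at most $\sum_Txw_T\le xy$ of them. The hopbound is at most $2xy$. □

## V. Range Queries on Mobile Objects

We call a mechanism *almost optimal* if its error is within $n^{o(1)}\sqrt{\log(1/\delta)}$ of that of every $(\varepsilon,\delta)$-private mechanism for the same problem on the same graph.

**Traffic Counts.** Suppose each user travels one route, adjacent datasets differ by one whole trip, and each query asks how many trips use an edge. The query matrix is $A^{\mathsf T}$.

For each p-sum $T$ of Theorem 3.6, count the trips whose partition uses $T$ and add $N(0,\sigma^2y/w_T)$. This is private because the p-sums of one trip have total weight at most $y$. Summing over $T\ni e$ answers the query for $e$ with error at most $\sigma\sqrt{xy}$. By Lemma 2.2 applied to $A^{\mathsf T}$, this mechanism is almost optimal.

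**$2D$ Ranges.** Let $G$ be a connected undirected plane graph that contains a cycle and has unique shortest paths, with every edge a shortest path. The data gives the number of objects in each bounded face. A *$k$-gon* is the interior of a simple cycle made of at most $k$ shortest paths.

Call two datasets adjacent if one object crosses one edge, possibly to or from the outer face. This protects small changes of location, in the spirit of [18]. It does not give the same protection to the presence of an object in an arbitrary face.

**Theorem 5.1.** *For every such graph and every fixed $k\ge3$, p-sums give an almost optimal mechanism for counting objects in $k$-gons under this adjacency.*

*Proof:* We use the differential forms of [19], as in [1]. For $\theta\in\mathbb Z^E$, let $d\theta$ assign to each bounded face the signed sum of $\theta$ around it. Every dataset $c$ equals $d\theta$ for some $\theta$: bring in each object from the outer face along a dual path and record its signed crossings. The count in a $k$-gon is the signed sum of $\theta$ around its boundary.

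*Upper bound.* Use Theorem 3.6 with $\Gamma=\gamma_2(\vec A)$. For each $T$, sum $\theta$ over $T$ with signs given by a fixed direction of its carrier, and add $N(0,\sigma^2xw_T)$. Publish only the resulting totals around $k$-gons. The error is at most $k\sigma\gamma_2(\vec A)n^{o(1)}$.

The output is the vector of true counts plus noise whose law is independent of $\theta$. So its law does not depend on which $\theta$ represents $c$. Adjacent datasets have representatives that differ by one on one edge, and privacy follows.

*Lower bound.* Let $C$ be the signed incidence matrix of the boundaries of $3$-gons. It is nonzero, because a fundamental cycle of a shortest path tree bounds a $3$-gon. For $\theta\in\{0,\dots,N\}^E$, run any private mechanism on $c_0+d\theta$, where the fixed vector $c_0$ is large enough to keep all counts nonnegative. This privately estimates $C\theta$. By Lemma 2.2, the error is at least $\gamma_2(C)/(4\varepsilon)$.

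It remains to compare $C$ with $\vec A$. Fix a root $o$, and consider the closed walk $o\to u\to v\to o$ along shortest paths. Any two of its sides intersect in a segment starting at their common corner. If a vertex lies on all three sides, the walk cancels completely. Otherwise, cancelling the shared segments leaves the boundary of a $3$-gon.

Each row of $\vec A$ is therefore a difference of two root paths, plus either zero or a signed row of $C$. In the matrix of root paths, each column is, up to sign, the indicator of an interval in depth-first order. Dyadic intervals show that this matrix has norm $O(\log n)$. Hence
$$\gamma_2(\vec A)\le\gamma_2(C)+O(\log n)=O(\log n)\,\gamma_2(C).\qquad\square$$

## VI. Conclusion

On every graph with unique shortest paths, weighted p-sums match the factorization norm up to a factor $n^{o(1)}$, and so give almost optimal private path counts. On undirected graphs, polylogarithmic error, polylogarithmic discrepancy and polylogarithmic plain p-sums are the same condition.

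Three questions remain open. The first is whether the loss in Theorem 3.6 can be made polylogarithmic. The second is whether Theorem 4.3 holds for directed graphs, where a route can contain both end edges of a path without containing the path. The third is whether p-sums are almost optimal for $2D$ ranges when an object may be added to an arbitrary face.
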